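# Learning Minimal Separating DFAs with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Farzan, Clarke, Tsay, and Wang showed that a minimal DFA separating two regular languages can be learned with a number of membership and containment queries quadratic in $n_1n_2$, where $n_1$ and $n_2$ are the sizes of the minimal DFAs of the two languages. We give a deterministic algorithm, called $L^{Bit}$, that asks $O(|\Sigma|(n_1\log 2n_1+n_2\log 2n_2))$ containment queries. It needs neither membership queries nor counterexamples, and it runs in polynomial time apart from one final minimization. For $n_1,n_2\le n$, the bound $O(|\Sigma|\,n\log n)$ is optimal over every alphabet of at least two letters, even for randomized learners that have membership queries and counterexamples. Moreover, $\Omega(n\log n)$ queries remain necessary when the separator has only $O(\log n/\log\log n)$ states. Finally, if any one of the four types of containment query is withheld, $2^{\Omega(n)}$ queries are necessary. This last bound applies in particular to learning from membership and validity queries.

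## 1 Introduction

Assume-guarantee reasoning verifies a system one component at a time. For components $M_1,M_2$ and a property $P$, all given by regular languages, the basic rule is

$$\frac{\mathcal L(M_1)\cap\mathcal L(A)\subseteq\mathcal L(P)\qquad \mathcal L(M_2)\subseteq\mathcal L(A)}{\mathcal L(M_1)\cap\mathcal L(M_2)\subseteq\mathcal L(P)}.$$

An assumption $A$ can be found with Angluin's algorithm $L^*$ [1, 7], but it may be much larger than necessary. Gupta et al. [11] observed that a smallest assumption is a *minimal separating DFA*: a smallest DFA that accepts all of a language $L_1$ and none of a language $L_2$.

Let $n_1,n_2\le n$ be the sizes of the minimal DFAs of $L_1,L_2$, and let $k$ be the size of a minimal separating DFA. In the following comparison the alphabet is fixed.

One line of work learns separators from membership queries and *validity queries*, which ask whether a given DFA separates the languages [10, 16, 19]; see [17] for a survey. The recent algorithm of Laumen, Snel, and Vaandrager [16] has a bound of $2^{O(k\log k)}$ queries. Chen et al. [5] allow *containment queries*, which compare a DFA with either language in either direction. Their algorithm $L^{Sep}$ asks $O((n_1n_2)^2+n_1n_2\log m)$ membership queries and at most $4n_1n_2-1$ containment queries, where $m$ is the length of the longest counterexample.

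Two better totals follow from classical results if the languages are learned one at a time. The algorithm of Rivest and Schapire [22] gives $O(n^2+n\log m)$ queries. The halving algorithm (see [2]) gives $O(n\log n)$ queries, but it relies on counterexamples, and its queries are majority votes of exponentially many automata. Birkendorf et al. [4] reach $O(n\log n)$ efficiently for DFAs on strings of one fixed length, given smallest counterexamples.

We show that $O(n\log n)$ queries of polynomial size suffice for all regular languages, even when every answer is a single bit (Theorem 2 and Table 1).

| Method | Membership queries | Containment queries | Uses counterexamples | Polynomial bound on query size |
|---|---|---|---|---|
| $L^{Sep}$ [5] | $O(n^4+n^2\log m)$ | $O(n^2)$ | yes | yes |
| [22] on each language | $O(n^2+n\log m)$ | $O(n)$ | yes | yes |
| Halving on each language | none | $O(n\log n)$ | yes | no |
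| $L^{Bit}$ | none | $O(n\log n)$ | no | yes |

**Table 1.** Learning a minimal separating DFA over a fixed alphabet.

We then prove three lower bounds, all of which allow randomization, membership queries, and counterexamples.

- The total number of queries of $L^{Bit}$ is optimal, including its dependence on the alphabet (Theorem 3). This adapts known arguments for learning one DFA [13, 15].
- A small separator helps only when it is small enough to be found by enumeration: $\Omega(\min\{n\log n,\ k^{ck}\})$ queries are necessary, for a constant $c>0$ (Theorem 4). In particular, the exponent $k\log k$ in [16] is optimal up to a constant factor.
- Without all four types of containment query, $2^{\Omega(n)}$ queries are necessary (Theorem 5). Chen et al. argued that the algorithm of [11] has exponential query complexity. Theorem 5 shows this for every algorithm that uses only membership and validity queries.

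Section 2 fixes notation and Section 3 explains the ideas. Section 4 presents and analyzes $L^{Bit}$, and Section 5 applies it to compositional verification. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of $\sigma$ letters and let $\lambda$ be the empty string. We write $\Sigma^{\le j}$ for the set of strings of length at most $j$. A language $L$ is identified with its characteristic function, so $L(w)\in\{0,1\}$. Its complement is $\overline L$. All DFAs are complete, and logarithms have base 2.

The *residual* of $L$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$. We write $\|L\|$ for the number of states of the minimal DFA of $L$. By the Myhill–Nerode theorem, this is the number of distinct residuals of $L$.

An *instance* is a pair $(L_1,L_2)$ of disjoint regular languages. A DFA $\mathcal A$ *separates* the pair if $L_1\subseteq\mathcal L(\mathcal A)\subseteq\overline{L_2}$. It is a *minimal separating DFA* if no DFA with fewer states does so.

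**Definition 1 (The teacher of [5]).** A *membership query* on a string $w$ returns whether $w$ lies in $L_1$, in $L_2$, or in neither. A *containment query* on a DFA $\mathcal A$ has one of four types:

$$\text{(i) } L_1\subseteq\mathcal L(\mathcal A),\qquad \text{(ii) } \mathcal L(\mathcal A)\subseteq L_1,\qquad \text{(iii) } L_2\subseteq\mathcal L(\mathcal A),\qquad \text{(iv) } \mathcal L(\mathcal A)\subseteq L_2.$$

The answer is "yes", or "no" together with a counterexample.

A *restricted* containment query [2] returns only "yes" or "no". A validity query on $\mathcal A$ can be simulated by a query of type (i) on $\mathcal A$ and a query of type (iii) on its complement.

## 3 Overview of Learning with One-Bit Answers

$L^{Sep}$ learns one three-valued automaton for both languages, and that automaton can have on the order of $n_1n_2$ states. We learn the two languages separately and form their product only after the last query. The task is thus to learn one language $L$, with $\|L\|=n$, from $O(\sigma n\log 2n)$ one-bit answers.

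We start from the discrimination tree of Kearns and Vazirani [14]. Three steps of such a learner can each take quadratically many queries.

1. *Finding the target of a transition.* The tree may have depth $n-1$. Two containment queries, however, check an entire path. We can therefore search the tree through balanced cuts, whatever its shape.

2. *Redirecting transitions when a state is split.* A transition may be involved in $\Omega(n)$ splits. We treat all transitions into the state together, using binary splitting from group testing [8]. Uneven splits are then cheap, as in Hopcroft's minimization algorithm [12], and the costs telescope.

3. *Finding an error of the hypothesis.* A counterexample can be recovered letter by letter from one-bit answers, as in [3], but there may be $n$ counterexamples of length about $n$. We search instead among strings made of a known prefix, an unknown middle, and a known suffix, the form used in Chow's test suites [6]. We show that a shortest middle of length $j$ yields $j$ new states at once. Each letter recovered is therefore paid for by a new state.

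## 4 The $L^{Bit}$ Algorithm

We first describe how to learn one language $L\in\{L_1,L_2\}$. In this description $n=\|L\|$; the learner does not know $n$.

All interaction with the teacher consists of *tests*. To test a regular language $H$ on a regular set $R$ is to ask whether $H(w)=L(w)$ for all $w\in R$. This is a partial equivalence query [18] without a counterexample. It takes two restricted containment queries:

$$R\cap H\subseteq L\qquad\text{and}\qquad L\subseteq H\cup\overline R .$$

### Candidate Generation

The learner keeps a prefix-closed set $S$ and a suffix-closed set $E$, both initially $\{\lambda\}$. The *frontier* is $F=S\Sigma\setminus S$. Every string outside $S$ has exactly one prefix in $F$, namely its shortest prefix outside $S$.

The learner also keeps a binary tree, initially a single leaf. The leaves are labeled bijectively by $S$, and each inner node is labeled by a string of $E$. Every string $u$ has a *path* from the root: at a node labeled $e$, the path goes to child $L(ue)\in\{0,1\}$. Let $\mathrm{leaf}(u)\in S$ be the label at the end of this path. We maintain two invariants.

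- **(I1)** $\mathrm{leaf}(s)=s$ for all $s\in S$.
- **(I2)** The learner knows $L(s)$ for all $s\in S$, and $\mathrm{leaf}(f)$ for all $f\in F$.

One test on $\{\lambda\}$ establishes them at the start. Strings with the same residual have the same path, so (I1) implies $|S|\le n$.

The *candidate* DFA has state set $S$, initial state $\lambda$, accepting states $S\cap L$, and transitions $\delta(s,a)=\mathrm{leaf}(sa)$. Let $H$ be its language, and let $[u]$ be the state it reaches on $u$. By (I1) and prefix-closure, $[s]=s$ for all $s\in S$. Consequently $H$ is correct on $S$, and

$$H(uv)=H([u]v)\quad\text{for all strings }u,v. \tag{1}$$

### Locating a String

**Lemma 1.** *For any string $u$, the learner can find $\mathrm{leaf}(u)$ with $O(\log 2n)$ tests.*

*Proof.* Keep a set $V$ of leaves known to contain $\mathrm{leaf}(u)$, initially all leaves. Suppose $|V|\ge2$. Descend from the root, always to a child with the larger number of leaves of $V$ below it. Stop at the first node $v$ where this number is at most $2|V|/3$. The number is then greater than $|V|/3$.

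Let $e_1,\dots,e_d$ be the labels on the way from the root to $v$, and let $b_1,\dots,b_d$ be the branches taken. By (I1), equal labels come with equal branches. The path of $u$ visits $v$ if and only if $L(ue_i)=b_i$ for all $i$, and one test on $\{ue_1,\dots,ue_d\}$ decides this. Either answer removes at least a third of $V$. □

### Splitting a State

**Lemma 2.** *Let $T$ be a finite set of strings and let $e$ be a string. For $b=0,1$, let $t_b$ be the number of $u\in T$ with $L(ue)=b$, and suppose $t_0,t_1\ge1$. The learner can find $L(ue)$ for all $u\in T$ with $O\big(\log\binom{t_0+t_1}{t_0}\big)$ tests, without knowing $t_0$ or $t_1$.*

*Proof.* Call $T'\subseteq T$ *mixed* if $L$ is not constant on $T'e$. Testing $\emptyset$ and $\Sigma^*$ on $T'e$ either shows that $T'$ is mixed or determines all its values. Start with $T$. Divide each mixed set into two halves, as equal as possible, and recurse. If $\mu$ mixed sets occur, then $2\mu+1$ sets are examined.

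Put $t=\min(t_0,t_1)$. Mixed sets occur only at recursion depths $d<\log|T|$. The mixed sets at one depth are disjoint, and each contains a string with the minority value. Hence there are at most $\min(2^d,t)$ of them at depth $d$.

The depths $d<\log t$ contribute fewer than $2t$ mixed sets. At most $1+\log(|T|/t)$ depths remain. Since $|T|/t\ge2$,

$$1\le\mu\le t\Big(3+\log\frac{|T|}{t}\Big)\le 4t\log\frac{|T|}{t}\le4\log\binom{|T|}{t}. \qquad\square$$

A pair $(f,e)\in F\times E$ is *promotable* if $L(fe)\ne L(se)$, where $s=\mathrm{leaf}(f)$. For such a pair, the operation $\mathrm{Promote}(f,e)$ does the following.

- Apply Lemma 2 to $e$ and $T=\{u\in S\cup F\mid \mathrm{leaf}(u)=s\}$. Both values occur, because $s,f\in T$.
- Replace the leaf $s$ by an inner node labeled $e$, with leaf $s$ as child $L(se)$ and leaf $f$ as child $L(fe)$. The new leaves of all strings in $T$ are now known.
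- Move $f$ to $S$. Find $L(f)$ with one test, and find $\mathrm{leaf}(fa)$ for each $a\in\Sigma$ by Lemma 1.

This preserves (I1), (I2), and the prefix-closure of $S$.

### Finding New States

The learner repeats the following *round*.

1. Test $H$ on $\Sigma^*$. If the test succeeds, return the candidate.
2. Test $H$ on $F\Sigma^jE$ for $j=0,1,2,\dots$, and stop at the first $j$ for which the test fails.
3. Sort $E$ by length. By binary search, find the first $e\in E$ such that $H$ errs somewhere on $F\Sigma^je$. By binary search on $F$, find $f$ such that $H$ errs somewhere on $f\Sigma^je$. By $j$ successive binary searches on $\Sigma$, find letters $a_1,\dots,a_j$ such that $H$ errs on $fa_1\cdots a_je$.
4. If $j=0$, call $\mathrm{Promote}(f,e)$. Otherwise, for $0\le i<j$, put
$$p_i=fa_1\cdots a_i,\qquad e_i=a_{i+1}\cdots a_je.$$
Add all $e_i$ to $E$, and call $\mathrm{Promote}(p_i,e_i)$ for $i=0,\dots,j-1$ in this order.

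Step 2 stops because $H$ is correct on $S$, and every other string lies in some $F\Sigma^jE$. Each step of a binary search is one test, on the union of the sets for the first half of the remaining choices. Step 4 keeps $E$ suffix-closed.

### Finding the Minimal Separating DFA

$L^{Bit}$ runs the above procedure for $L_1$ and then for $L_2$. It then computes a minimal separating DFA from the two learned automata, without further queries. As in [5], this can be done by viewing their product as an incompletely specified machine and minimizing it [20]. Trying all DFAs in order of size also works.

This last problem is NP-hard [9, 21]. Since a teacher for two given DFAs can be simulated in polynomial time, no deterministic learner runs entirely in polynomial time unless P = NP.

### 4.1 Correctness and Complexity Analysis

The main point is that all the promotions in Step 4 are justified.

**Lemma 3.** *Every pair passed to $\mathrm{Promote}$ in Step 4 is promotable at the time of the call. Hence a round that reaches Step 4 adds exactly $\max(1,j)$ strings to $S$.*

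*Proof.* Throughout the proof, $S$, $F$, $E$, $H$, $[\cdot]$, and $\mathrm{leaf}$ refer to the start of the round. Since $S$ is prefix-closed and $E$ is suffix-closed, we have:

$(*)$ If $s\in S$ and $e'\in E$, then either $se'\in S$, or $se'\in Fe''$ for some $e''\in E$ shorter than $e'$.

*Case $j=0$.* Let $s=[f]$, which equals $\mathrm{leaf}(f)$ by the definition of the candidate. By $(*)$ and the choice of $e$, the candidate is correct on $se$. Using (1),

$$L(se)=H(se)=H(fe)\ne L(fe).$$

*Case $j\ge1$.* We first show that

$$H\text{ is correct on }S\Sigma^{\le j}E. \tag{2}$$

By the choice of $j$, it is correct on $F\Sigma^iE$ for every $i<j$. In particular it is correct on $FE$, and therefore on $SE$ by $(*)$. Every string of $S\Sigma^{\le j}$ lies in $S$ or in $F\Sigma^i$ for some $i<j$. This proves (2).

For $u\in S\Sigma^{\le j}$ and $e'\in E$, equations (1) and (2) give

$$L(ue')=H(ue')=H([u]e')=L([u]e').$$

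So $u$ and $[u]$ have the same path, and (I1) yields

$$\mathrm{leaf}(u)=[u]\quad\text{for all }u\in S\Sigma^{\le j}. \tag{3}$$

Now suppose that $p_0,\dots,p_{i-1}$ have been promoted, where $0\le i<j$. Then $p_i$ lies in the current frontier. Let $s$ be its leaf in the current tree. We have

$$s\in S\cup\{p_0,\dots,p_{i-1}\}\subseteq S\Sigma^{\le i},\qquad p_i\in S\Sigma^{\le j}.$$

By (I1), $s$ and $p_i$ have the same path in the current tree. That tree extends the tree at the start of the round, so $\mathrm{leaf}(s)=\mathrm{leaf}(p_i)$. By (3), $[s]=[p_i]$.

Finally, $se_i\in S\Sigma^{\le i}\Sigma^{j-i}E$, so (2) applies to $se_i$. On the other hand, $p_ie_i$ is the error found in Step 3. Hence

$$L(se_i)=H(se_i)=H(p_ie_i)\ne L(p_ie_i). \qquad\square$$

**Theorem 1.** *On every instance, $L^{Bit}$ halts and returns a minimal separating DFA.*

*Proof.* By Lemma 3, each round except the last enlarges $S$, and $|S|\le\|L\|$ always holds. So each of the two learning runs ends, and Step 1 certifies its result. The final minimization is therefore applied to DFAs for exactly $L_1$ and $L_2$. □

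A single split may be expensive. The next lemma bounds the cost of all splits together.

**Lemma 4.** *While a language $L$ with $\|L\|=n$ is learned, all applications of Lemma 2 together use $O(\sigma n\log 2n)$ tests.*

*Proof.* The set $S\cup F$ only grows. Let $U$ be its final value, so $|U|\le\sigma n+1$. For a node $v$ of the final tree, let $W_v$ be the number of strings of $U$ whose path visits $v$.

An inner node $v$, with children $v0$ and $v1$, was created by one application of Lemma 2. In that application $t_0\le W_{v0}$ and $t_1\le W_{v1}$. The number $\binom{t_0+t_1}{t_0}$ is nondecreasing in both $t_0$ and $t_1$. So the application used $O\big(\log\binom{W_v}{W_{v0}}\big)$ tests.

The product of these binomial coefficients telescopes to a multinomial coefficient with at most $n$ parts:

$$\prod_{v\text{ inner}}\frac{W_v!}{W_{v0}!\,W_{v1}!}=\frac{|U|!}{\prod_{v\text{ leaf}}W_v!}\le n^{|U|}.$$

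Taking logarithms gives the bound. □

**Theorem 2.** *Let $n_i=\|L_i\|$ for $i=1,2$. Without knowing $n_1$ or $n_2$, the algorithm $L^{Bit}$ learns a minimal separating DFA with*

$$O\big(\sigma\,(n_1\log 2n_1+n_2\log 2n_2)\big)$$

*restricted containment queries and no membership queries. Every DFA in a query about $L_i$ has $O(n_i^3)$ states. Apart from the single final minimization, the running time is polynomial in $\sigma$, $n_1$, and $n_2$.*

*Proof.* Consider one language $L$, with $n=\|L\|$. A round adds at most $j$ strings to $E$ and exactly $\max(1,j)$ strings to $S$. Hence $|E|\le n$ throughout, and the sum of $\max(1,j)$ over all rounds but the last is at most $n-1$. Also $|F|\le\sigma n$.

Steps 1–3 of a round use at most

$$1+(j+1)+\lceil\log n\rceil+\lceil\log\sigma n\rceil+j\lceil\log\sigma\rceil$$

tests. Over all rounds this is $O(n\log 2\sigma n)$.

There are at most $n-1$ promotions. Apart from its split, each uses one test and $\sigma$ applications of Lemma 1, for a total of $O(\sigma n\log 2n)$ tests. Lemma 4 gives the same bound for the splits. A test is two queries, so the query bound follows.

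It remains to bound the query automata. By the closure properties, strings in $S\cup F\cup E$ have length at most $n$. Also $j<n$.

- A test in Lemma 1 involves at most $n$ strings of length at most $2n$. Its two queries need $O(n^2)$ states.
- A test in Steps 2–3 is on a set $F'\Gamma_1\cdots\Gamma_jE'$, where $F'\subseteq F$, $\Gamma_i\subseteq\Sigma$, and $E'\subseteq E$. A string has at most one prefix in $F$. So this set has a DFA consisting of the prefix tree of $S$, a chain of $j$ states, the prefix tree of $E'$, and a sink. This DFA has $O(n^2)$ states, and its product with the candidate has $O(n^3)$.
- A test in Lemma 2 compares a constant with $L$ on a set $F'e$ or $F'e\cup\{se\}$, where $F'\subseteq F$. Each part has a DFA with $O(n)$ states, so the union needs $O(n^2)$.

All these automata, and all updates of the learner's data, can be computed in polynomial time. □

## 5 Automated Compositional Verification

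Following [11, 5], put $L_1=\mathcal L(M_2)$ and $L_2=\mathcal L(M_1)\cap\overline{\mathcal L(P)}$. The system satisfies $P$ exactly when these languages are disjoint. In that case, the assumptions that satisfy both premises of the rule are exactly the separating DFAs.

**Corollary 1.** *Let $N=\|\mathcal L(M_2)\|+\|\mathcal L(M_1)\|\cdot\|\mathcal L(P)\|$. With $O(\sigma N\log N)$ restricted containment queries, one can find either a minimal assumption or a behavior of the system that violates $P$.*

*Proof.* The product construction gives $n_1+n_2\le N$. The two learning runs do not use disjointness, so they yield DFAs for $L_1$ and $L_2$ within the bound of Theorem 2. If these DFAs accept a common string, return it. Otherwise perform the final minimization. □

Checking the two premises of the rule corresponds to queries of types (i) and (iii). Moreover, every instance arises from a verification problem: take $\mathcal L(M_2)=L_1$, $\mathcal L(M_1)=L_2$, and $\mathcal L(P)=\emptyset$. By Theorem 5 below, a tool that only checks premises and asks membership queries needs exponentially many such calls to find a minimal assumption in the worst case.

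## 6 Lower Bounds

In this section $\{0,1\}\subseteq\Sigma$, and the teacher always returns the least counterexample in length-lexicographic order. A learner *solves a class of instances with $q$ queries* if, on every instance in the class, it asks at most $q$ queries and outputs a minimal separating DFA with probability at least $2/3$. It may know the class and use all queries of Definition 1. Its running time and the size of its queries are unrestricted.

### 6.1 Optimality of the Query Bound

Suppose an instance is determined by finitely many independent uniform bits $\beta_y$. Suppose also that each value $L_i(w)$ is a constant, one of the bits, or the negation of one.

A containment query asserts that $L_i$ takes a specified value on all strings of some set. We let the teacher go through that set in order and stop at the first violation. It *reads* a bit when it meets a value that depends on that bit. For a membership query on $w$, it reads the bits on which $L_1(w)$ and $L_2(w)$ depend.

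**Lemma 5.** *In this setting, the expected number of distinct bits read during at most $q$ queries is at most $2q$.*

*Proof.* Given the learner's coins and the bits read so far, the unread bits are independent and uniform. So each newly read bit ends the current containment query with conditional probability $1/2$. Such a query therefore reads at most two new bits in expectation. A membership query reads at most two bits. □

The next proof uses a shattered set of the kind behind the VC-dimension bound of Ishigami and Tani [13].

**Theorem 3.** *For $\sigma\ge2$ and $n\ge6$, solving the instances with $\|L_1\|,\|L_2\|\le n$ requires $\Omega(\sigma n\log n)$ queries.*

*Proof.* Let $r=\lfloor\log(n/3)\rfloor$, let $J=\{0^i\mid0\le i<r\}$, and let $D=\{0,1\}^r\,\Sigma\,J$. Choose $L_1\subseteq D$ uniformly at random and put $L_2=\overline{L_1}$.

For $u\notin\{0,1\}^{\le r}$, the residual $u^{-1}L_1$ is a subset of $J$. Hence $\|L_1\|=\|L_2\|\le2^{r+1}+2^r\le n$.

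A separating DFA must recognize $L_1$ exactly. By Lemma 5 and Markov's inequality, all $|D|$ bits are read with probability at most $2q/|D|$. If some bit is unread, the output is correct with conditional probability at most $1/2$. Thus $2/3\le1/2+q/|D|$, and $q\ge|D|/6=\sigma r2^r/6$. □

### 6.2 Small Separators

In Theorem 3 the separator is as large as the two languages. In applications one hopes that it is much smaller, and it may then seem wasteful to learn both languages in full. We now construct instances where even a very small separator is as expensive to find. The idea is to force every small separator to accept some long "password", while leaving open which one.

Let $\ell\ge3$ be an integer. Let $r$ be least with $r2^r\ge\ell$, put $h=2^r$, and list $B=\{0,1\}^r$ in lexicographic order as $u_1,\dots,u_h$. Define

$$\begin{aligned}
G&=\{u0u\mid u\in B\},\\
\mathit{Pos}&=(\{\lambda\}\cup G)\,\{0,1\}^{r+1},\\
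\mathit{Neg}&=\{w\in\Sigma^*\mid |w|\not\equiv r+1 \pmod{2r+1}\}\ \cup\ \{u0v\mid u,v\in B,\ u\ne v\}\,\Sigma^*.
\end{aligned}$$

For a function $\varphi:B\to B$, define a language and a password:

$$K_\varphi=\big(G\cup\{u1\varphi(u)\mid u\in B\}\big)^*\{0,1\}^{r+1},\qquad
w_\varphi=u_11\varphi(u_1)\ \cdots\ u_h1\varphi(u_h)\ 0^r .$$

All blocks under the star have length $2r+1$. It follows that, for all functions $\varphi,\psi$ and all $z\in\{0,1\}$,

$$\mathit{Pos}\subseteq K_\varphi\subseteq\overline{\mathit{Neg}},\qquad\text{and}\qquad w_\psi z\in K_\varphi\iff\psi=\varphi. \tag{4}$$

By (4), no string $w_\varphi z$ lies in $\mathit{Neg}$. None lies in $\mathit{Pos}$ either, since it is too long.

**Lemma 6.** *(a) For every $\varphi$, we have $\|K_\varphi\|\le4h-2$.*

*(b) If a DFA with at most $4h-2$ states separates $(\mathit{Pos},\mathit{Neg})$, then it accepts both $w_\varphi0$ and $w_\varphi1$ for some $\varphi$.*

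*Proof.* (a) A DFA uses $2h-1$ states to store the first at most $r$ bits of the current block. After the middle bit, the rest of the block is determined. The DFA then stores the nonempty string still to be read, which takes $2h-2$ states. It accepts when this string has length $r$. It returns to the initial state when the block is complete, and moves to a rejecting sink on any unexpected letter.

(b) Write $\alpha\sim\alpha'$ if the two strings lead the DFA to the same state. Let $Z$ consist of the following $4h-2$ strings:

- all strings in $\{0,1\}^{\le r}$;
- the string $(0^{r-|v|}v)\,0\,0^{r-|v|}$, for each binary string $v$ with $1\le|v|\le r$;
- the string $\omega=0^r\,0\,1^r$.

Every string of $Z$ other than $\omega$ is a proper prefix of a string of $G$.

We claim that distinct $\alpha,\alpha'\in Z$ lead to distinct states. We may assume $\alpha\ne\omega$. Choose $\gamma$ with $\alpha\gamma\in G$, so that $\alpha\gamma0^{r+1}\in\mathit{Pos}$. It suffices to show $\alpha'\gamma0^{r+1}\in\mathit{Neg}$. There are three cases.

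- If $\alpha'=\omega$, every extension of $\alpha'$ lies in $\mathit{Neg}$.
- If $\alpha'\ne\omega$ and $|\alpha'|\ne|\alpha|$, both lengths lie in $\{0,\dots,2r\}$. So $\alpha'\gamma0^{r+1}$ has the wrong length modulo $2r+1$.
- If $|\alpha'|=|\alpha|$, the two strings differ within their first $r$ letters and agree afterwards. So $\alpha\gamma=u0u$ and $\alpha'\gamma=u'0u$ with $u'\ne u$.

This proves the claim. By counting, every state of the DFA is reached by exactly one string of $Z$.

Let $u\in B$. The string $u1$ is accepted, and the only strings of $Z$ outside $\mathit{Neg}$ are the strings $v0$ with $v\in B$. Hence $u1\sim\varphi(u)0$ for some $\varphi(u)\in B$. This defines $\varphi$.

Next let $v\in B$. The string $v0v\,0^{r+1}$ is accepted, and $\lambda$ is the only $\alpha\in Z$ with $\alpha0^{r+1}\notin\mathit{Neg}$. Hence $v0v\sim\lambda$.

Together these give $u1\varphi(u)\sim\varphi(u)0\varphi(u)\sim\lambda$ for every $u\in B$. Therefore $w_\varphi z\sim0^rz\in\mathit{Pos}$ for both values of $z$. □

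Let $\mathrm{key}(\varphi)$ be the last $\ell$ bits of $\varphi(u_1)\cdots\varphi(u_h)$. We also call it the key of the strings $w_\varphi0$ and $w_\varphi1$. For $X\subseteq\{0,1\}^\ell\times\{0,1\}$, define the instance $I(X)$ by

$$L_1=\mathit{Pos},\qquad L_2=\mathit{Neg}\cup D_X,\qquad\text{where } D_X=\{w_\varphi z\mid(\mathrm{key}(\varphi),z)\in X\}.$$

A *hole* of $X$ is a string $x\in\{0,1\}^\ell$ such that neither $(x,0)$ nor $(x,1)$ lies in $X$.

**Lemma 7.** *Suppose $X$ has exactly one hole $x$, and $X'$ has exactly one hole $x'$. If $I(X)$ and $I(X')$ have a common minimal separating DFA, then $x=x'$.*

*Proof.* Choose $\psi$ with key $x$. By (4) and Lemma 6(a), the minimal DFA of $K_\psi$ separates $I(X)$ and has at most $4h-2$ states. So Lemma 6(b) applies to the common minimal separating DFA, which therefore accepts $w_\varphi0$ and $w_\varphi1$ for some $\varphi$. Then $\mathrm{key}(\varphi)$ is a hole of both $X$ and $X'$. □

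**Lemma 8.** *In every instance $I(X)$, we have $\|L_1\|=O(\ell/\log\ell)$ and $\|L_2\|=O(2^\ell/\ell)$. If $X$ contains all pairs, or all pairs except $(x,0)$ and $(x,1)$ for one $x$, then $\|L_2\|=O(\ell)$. The implied constants are absolute.*

*Proof.* See the Appendix. □

**Theorem 4.** *There are constants $c>0$ and $k_0$ such that the following holds for all $\sigma\ge2$ and $n\ge k\ge k_0$. Solving the instances with $\|L_1\|\le k$ and $\|L_2\|\le n$ requires*

$$\Omega\big(\min\{n\log n,\ k^{ck}\}\big)$$

*queries, even if $L_1$ is given to the learner. All these instances have a separating DFA with at most $k$ states.*

*Proof.* The last assertion holds because the minimal DFA of $L_1$ is a separator.

Let $C$ be a constant for both general bounds of Lemma 8. Take the largest $\ell\ge3$ with $C\ell/\log\ell\le k$ and $C2^\ell/\ell\le n$. Such an $\ell$ exists if $k_0$ is large, and all instances $I(X)$ then belong to the class. One of the two inequalities fails for $\ell+1$, so $\ell=\Omega(k\log k)$ or $2^\ell=\Omega(n\log n)$. It therefore suffices to prove $q=\Omega(2^\ell)$.

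Choose independent uniform bits $\beta_y$ for $y\in\{0,1\}^\ell$, and put

$$X_\beta=\{(y,\beta_y)\mid y\in\{0,1\}^\ell\},\qquad X_{\beta,x}=X_\beta\setminus\{(x,\beta_x)\}.$$

The only hole of $X_{\beta,x}$ is $x$. Run the learner on $I(X_\beta)$, and let $R$ be the set of all $y$ such that $\beta_y$ is read. By Lemma 5, $\mathbb E|R|\le2q$.

Fix $\beta$ and the learner's coins. The instances $I(X_\beta)$ and $I(X_{\beta,x})$ differ only on strings with key $x$. So for $x\notin R$, the learner receives the same answers on both and produces the same output. By Lemma 7, that output is correct for $I(X_{\beta,x})$ for at most one $x$.

Thus the learner succeeds for at most $|R|+1$ values of $x$. Averaging over $\beta$, the coins, and a uniform $x$ gives $2/3\le(2q+1)/2^\ell$. □

In particular, $\Omega(n\log n)$ queries are needed already for some $k=O(\log n/\log\log n)$.

For a fixed alphabet, Theorem 4 is tight up to the value of $c$. Suppose $\|L_1\|,\|L_2\|\le n$ and there is a separator with $k$ states. Trying all DFAs in order of size takes $k^{O(k)}$ queries. Alternating between this search and $L^{Bit}$ takes $O(\min\{n\log n,\ k^{O(k)}\})$ queries.

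### 6.3 Weaker Teachers

**Theorem 5.** *Let $\sigma\ge2$, and suppose that any one of the four types of containment query is unavailable. Then solving the instances with $\|L_1\|,\|L_2\|\le n$ requires $2^{\Omega(n)}$ queries. In particular, this holds for learners that use only membership and validity queries.*

*Proof.* Exchanging $L_1$ with $L_2$ and complementing the output exchanges types (i) and (iii), and also types (ii) and (iv). So two cases suffice.

*Type (iv) is unavailable.* Let $X_*$ contain all pairs, and let $X_x=X_*\setminus\{(x,0),(x,1)\}$. By Lemma 8, we can choose $\ell=\Omega(n)$ so that $I(X_*)$ and all $I(X_x)$ belong to the class. Fix the learner's coins and run it on $I(X_*)$. Compare each answer with the answer for $I(X_x)$.

- Queries of types (i) and (ii) have the same answer, since $L_1$ is unchanged.
- A membership query has the same answer unless its string has key $x$.
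- For type (iii), a "yes" remains correct, since $L_2$ only shrinks. A least counterexample remains the least counterexample unless it has key $x$.

So for all but at most $q$ values of $x$, the run on $I(X_x)$ equals the run on $I(X_*)$. By Lemma 7, its output is correct for at most one $I(X_x)$. Averaging gives $2/3\le(q+1)/2^\ell$.

*Type (i) is unavailable.* Here the classical singleton argument applies [2]. Let $L_2=\{\lambda\}$, and let $L_1$ be either $\emptyset$ or $\{x\}$ with $x\in\{0,1\}^{n-2}$.

Consider a run with $L_1=\emptyset$. A membership query has the same answer for $L_1=\{x\}$ unless it asks about $x$. A query of type (ii) has the same answer unless $x$ is the least string accepted by the query DFA. Types (iii) and (iv) do not depend on $L_1$.

For $L_1=\emptyset$, the learner outputs the one-state rejecting DFA with probability at least $2/3$. For $L_1=\{x\}$ with $x$ uniform, it therefore gives this output, which is now wrong, with probability at least $2/3-q/2^{n-2}$. Hence $q\ge2^{n-2}/3$. □

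For a fixed alphabet and known $n$, this bound is also tight up to the constant in the exponent. Two inequivalent DFAs with at most $n$ states differ on a string of length less than $2n$. So $2^{O(n)}$ membership queries determine both languages.

## 7 Conclusion

With the teacher of Chen et al. and at least two letters, learning a minimal separating DFA for two $n$-state languages takes $\Theta(|\Sigma|\,n\log n)$ queries. The upper bound needs only one-bit answers to polynomial-size queries. Over a fixed alphabet, the lower bound persists for separators with $O(\log n/\log\log n)$ states. Removing any type of containment query makes the problem exponential.

Our bounds count all queries equally. In a verification tool, a containment query usually costs more than a membership query, and we have not evaluated $L^{Bit}$ experimentally. It would be useful to determine the optimal trade-off between the two kinds of query, and whether the optimal total can be reached with query automata of linear size.

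## A Appendix

### A.1 Proof of Lemma 8

By the choice of $r$, we have $r\ge2$ and $(r-1)2^{r-1}<\ell\le rh\le4^r$. Hence $rh<4\ell$ and $h\le8\ell/\log\ell$.

*The fixed languages.* As in Lemma 6(a), a DFA can follow a proper prefix of a string of $G$ with $4h-3$ states, and its state determines the length of that prefix. Once the input has completed a string of $G$, or has ceased to be a prefix of one, the stored bits no longer matter. Membership in $\mathit{Pos}$ or $\mathit{Neg}$ can then be decided with a counter of range $O(r)$ and a constant number of flags. Thus $\|\mathit{Pos}\|$ and $\|\mathit{Neg}\|$ are $O(h)=O(\ell/\log\ell)$.

*Counting residuals of $L_2$.* All strings $w_\varphi z$ have the same length $\tau=h(2r+1)+r+1=O(\ell)$. Let $\rho_t$ be the number of distinct residuals $u^{-1}D_X$, where $u$ ranges over the prefixes of length $t$ of these strings.

Each such $u$ is a prefix or an extension of $0^r1$, so $u^{-1}\mathit{Neg}$ depends only on $t$. If $u$ is not a prefix of any $w_\varphi z$, then $u^{-1}L_2=u^{-1}\mathit{Neg}$. Therefore

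$$\|L_2\|\le\|\mathit{Neg}\|+\sum_{t=0}^{\tau}\rho_t.$$

If $X$ contains all pairs, then $\rho_t=1$. If $X$ omits only $(x,0)$ and $(x,1)$, the residual depends only on whether the key bits read so far agree with $x$, so $\rho_t\le2$. In both cases $\|L_2\|=O(\ell)$.

*General $X$.* We may assume that $\ell$ is large. Call a position of $w_\varphi z$ *free* if it holds $z$ or a bit of some $\varphi(u_i)$. The letters at the other positions do not depend on $\varphi$ or $z$. Let $g=g(t)$ be the number of free positions after the first $t$ letters.

A residual counted by $\rho_t$ is determined by a Boolean function of the $g$ remaining free bits. It is also determined by the bits of $(\mathrm{key}(\varphi),z)$ already read. Hence

$$\rho_t\le\min\big\{2^{2^g},\ \max(1,\,2^{\ell+1-g})\big\}.$$

Runs of non-free positions have length at most $r+1$, and they occur only where $g\in\{1,r+1,2r+1,\dots\}$. So each value of $g$ arises for at most $r+2$ values of $t$, and each value with $r+2\le g\le2r$ arises exactly once. We split the sum of the $\rho_t$ into three ranges.

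- For $g\le r+1$, the contribution is at most $(r+2)^2\,2^{2h}=2^{o(\ell)}$.
- For $r+2\le g\le2r$, the terms with $2^g\le\ell/2$ contribute at most $r2^{\ell/2}$. The other terms are bounded by a geometric series with ratio $1/2$ and first term less than $2^{\ell+2}/\ell$.
- For $g\ge2r+1$, the contribution is at most $\tau+1+(r+2)2^{\ell+1-2r}$. This is $O(2^\ell/\ell)$, because $(r+2)\ell\le(r+2)r2^r=O(4^r)$.

Each range contributes $O(2^\ell/\ell)$, so $\|L_2\|=O(2^\ell/\ell)$. □
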